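\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{Minimax regret in $\log^* T$ passes:\\ the pass complexity of anytime streaming bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed stochastic bandits in which the arms arrive in a repeating stream, only $M<K$ of them can be stored, and the horizon $T$ is unknown. We give an algorithm whose regret is $O(\sqrt{KT})$ on all instances and at all times. On an instance with $m\le M$ optimal arms it makes at most $\frac{K-M}{K-m}\log^*T+O(1)$ passes in expectation, where the additive term depends on the instance. This replaces the $\log\log T$ of earlier work by the iterated logarithm, and it is optimal up to the additive term. When $m>M$, the optimal number of passes for regret $O(\sqrt{T\log T})$ is $(1-\frac Mm+o(1))\frac{\ln T}{\ln\ln T}$. The lower bounds hold on every instance whose optimal arms have non-constant rewards.
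\end{abstract}

\section{Introduction}
This paper determines how many passes a memory-limited bandit algorithm needs when it does not know its horizon. In a multi-armed bandit, a learner repeatedly pulls one of $K$ arms and receives a random reward. Its regret is its expected loss relative to always pulling a best arm. In the streaming version only $M$ arms fit in memory, and a discarded arm cannot be pulled until the stream brings it back.

The model suits a recommender or a crowd-sourcing platform that keeps a few candidates active and leaves the rest in slow sequential storage. Every scan of that storage has a cost. Such a service also has no planned end date, so it needs an \emph{anytime} algorithm, whose guarantee holds at every horizon $T$.

Roy Chaudhuri and Kalyanakrishnan \cite{CK} gave an anytime algorithm with $O(\log T)$ passes and regret $O(KM+\frac{K^{3/2}}{M}\sqrt{T\log(T/KM)})$. The main theorem of Rathod \cite{Rathod} states that $O(\log\log T)$ passes suffice for regret $O(\sqrt{T\log T})$, with constants depending only on $K$ and $M$. We show that this cannot hold as stated: either the pass bound or the regret bound must depend on the instance. Once either dependence is allowed, both bounds can be improved.

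\medskip\noindent Let $m$ be the number of optimal arms and $\Delta$ the smallest positive gap. We contribute the following.
\begin{itemize}
\item An anytime algorithm, for every $M\ge1$, with regret at most $C\sqrt{KT}$ for an absolute constant $C$. It never makes more than $4+3\log_2(T/K)$ passes. If $m\le M$, in particular if the best arm is unique, its expected number of passes is at most
\[
\frac{K-M}{K-m}\,\log^*T+C\ln\frac{\ln 2K}{\Delta}.
\]
\item A second tuning, with regret $C\sqrt{KT\ln(eT/K)}$. It keeps these pass bounds and makes at most $(1-\frac Mm+o(1))\frac{\ln T}{\ln\ln T}$ expected passes when $m>M$.
\item Instance-wise lower bounds that match both leading constants.
\item A two-arm algorithm with at most $\log^*T+1$ passes on every run, whose regret is at most $\frac43\sqrt{KT}$ plus an instance-dependent constant.
\end{itemize}
Section 3 fixes the model. Section 4 presents the algorithm and the main result, Theorem~\ref{thm:main}. Section 5 gives the lower bounds and the fixed-schedule algorithm. The longer proofs are in the appendix.

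\section{Related work}
Finite-memory bandits go back at least to Cover \cite{Cover}, who alternated test blocks with long blocks of exploitation. Liau et al.\ \cite{Liau} obtained gap-dependent regret in constant space. For an unknown horizon they restart at squared times, which takes $O(\log(1/\Delta)\log\log T)$ passes. Together with \cite{CK,Rathod}, this is the closest streaming work.

Later papers fix the horizon and a pass budget in advance. One pass is treated in \cite{Maiti,Wang,YZZ} and several passes in \cite{AKP,Li,HYZ}. He, Ye and Zhang \cite{HYZ} determine the worst-case regret up to logarithmic factors for every memory size. With small memory, order $\log\log T$ passes are necessary and sufficient there for regret $\tilde O(\sqrt{KT})$. The hard instances have gaps that shrink with $T$, so those lower bounds are consistent with our result. Huang et al.\ \cite{Huang} study the different pair of constraints on bits and batches.

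Without a memory constraint, the nearest result is due to Kalkanli and \"Ozg\"ur \cite{KO}. Their anytime policy has worst-case regret $O(\sqrt{T\log T})$ and uses $O(\log\log T)$ expected batches on a fixed instance. Jin et al.\ \cite{JinBatch} show that order $\log\log T$ batches are needed for asymptotically optimal logarithmic regret. A $\log T/\log\log T$ lower bound on the switches of anytime multinomial logit bandit policies appears in \cite{Dong}.

Several of our ingredients are borrowed. Refining an estimate of the best mean from pass to pass, abandoning arms early against it, and accelerating the precision schedule come from \cite{Liau}. Testing challengers against an incumbent, with early stopping and a margin, follows \cite{AW,JinStream}, and our test is a variant of Wald's \cite{Wald}. Tracking the incumbent's gap in expectation follows \cite{HYZ}. The lower bounds use change of measure, as in \cite{LR}. To our knowledge the $\log^*T$ rate, the threshold at $m=M$ and the two leading constants are new.

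\section{Preliminaries}
\subsection{Stream and RAM model}
Fix $1\le M<K$. Arm $i$ yields independent rewards from a distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $m$ be the number of arms with $\Delta_i=0$. If $m<K$, let $\Delta$ be the least positive $\Delta_i$.

As in \cite{CK,Rathod}, each pass presents the arms in the same order. Thus \emph{position} $q=1,2,\dots$ of the stream holds the arm congruent to $q$ modulo $K$. Between pulls, an algorithm may evict stored arms and read finitely many further positions, storing or skipping each arm it reads. At most $M$ arms are stored at once, and only a stored arm can be pulled. If $Q_T$ positions are read before pull $T$, the number of passes is $P_T=\lceil Q_T/K\rceil$.

All algorithms are anytime: they are given $K$ and $M$ but not $T$. Ours use $O(M)$ words, each holding an index, a counter or a sum of rewards. The lower bounds allow randomization and unlimited side memory.

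\subsection{Regret}
If $I_t$ is the arm pulled in round $t$, the regret is $R_T=\E\sum_{t\le T}\Delta_{I_t}$. Since $R_T\le T\le\sqrt{KT}$ for $T\le K$, our upper bounds assume $T\ge K$. Apart from standard probability inequalities, we use one published result.

\begin{theorem}[Audibert and Bubeck \cite{AB}]\label{thm:moss}
On $k$ arms with rewards in $[0,1]$, the MOSS policy for horizon $n$ has regret at most $49\sqrt{kn}$.
\end{theorem}
MOSS stores one count and one sum per arm. By \emph{doubled MOSS} we mean MOSS restarted with horizons $1,2,4,\dots$. Summing a geometric series, its regret after any $n$ pulls is at most $170\sqrt{kn}$.

We write $\log$ for $\log_2$. The iterated logarithm $\log^*T$ is the number of applications of $\log$ needed to bring $T$ to at most $1$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\|X\|=(\E X^2)^{1/2}$. In $o(1)$ terms, $T\to\infty$ with everything else fixed.

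\section{Multi pass algorithm}
Algorithm 1, called \textsc{Climb-Hold}, has a parameter $\beta\in[0,1]$. The choice $\beta=0$ gives the minimax rate $\sqrt{KT}$, and $\beta=1$ gives the rate $\sqrt{T\log T}$ considered in \cite{Rathod}.

\subsection{Intuition behind \textsc{Climb-Hold}}
A regret budget of $\sqrt t$ pays for a small power of $t$ pulls of every arm. Suppose these samples separate at most $M$ leaders from the other arms. The chance that a best arm is not a leader is then exponentially small, so the leaders can be \emph{held} for an exponentially long time. Repeating this gives $\log^*T$ inspections.

The samples may show no such separation. The algorithm then \emph{climbs}: it refines an estimate of $\mu^*$ slowly enough to be safe on every instance.

The leading constants come from the eviction order. First-in-first-out eviction ensures that the arms we are missing are the next ones in the stream. If $m\le M$, an inspection reads $K-M$ of the $K-m$ suboptimal arms. If $m>M$, a refinement reads $m-M$ of the $m$ optimal arms.

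\subsection{Description of \textsc{Climb-Hold}}
Set $\ell=\lceil\frac12\ln K\rceil$ and $h_0=1$. For $j\ge1$ set
\[
\lambda_j=j^{\beta/2},\qquad
r_j=\max\Big\{2,\Big\lfloor\frac{\lambda_j}{K\ln(ej)}\Big\rfloor\Big\},\qquad
h_j=r_jh_{j-1},\qquad w_j=\sqrt{\ln r_j}.
\]
Each iteration of the loop in Algorithm 1 is a \emph{stage}, and is either a hold or a climb.

\begin{algorithm}[ht]
\caption{\textsc{Climb-Hold}}
\begin{algorithmic}[1]
\STATE $j=0$, $a=1$, $v=0$. \{Completed sweeps, incumbent's index, its estimated mean\}
\LOOP
\STATE Let $t$ be the number of pulls so far, and $x=\lfloor(t/K)^{1/8}\rfloor$.
\IF{$x\ge\ln 2K$}
\STATE \{CENSUS\} Pull each arm $6x^3$ times, obtaining fresh empirical means $\hat\mu_i$.
\STATE $L=\{i:\hat\mu_i\ge\max_k\hat\mu_k-1/x\}$.
\ENDIF
\IF{this stage took a census and $|L|\le M$}
\STATE \{HOLD\} Align the memory with $L$, unless it is already aligned.
\STATE Run a fresh copy of doubled MOSS on $L$ for $t2^x$ pulls.
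\ELSE
\STATE \{CLIMB\} Reset the window. Run sweeps $j+1,\dots,2j+1$, then set $j=2j+1$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Alignment.} For $|L|<M$, the memory is \emph{aligned} with $L$ if it holds $L$ and the $M-|L|$ most recently read arms outside $L$. For $|L|=M$, it is aligned if it holds $L$ and the last arm read belongs to $L$. Alignment can be reached from any state by emptying the memory and reading at most $K$ positions.

\paragraph{Census.} After a climb, the census empties the memory and reads $K$ positions, sampling one arm at a time. After a hold on a set $L'$, it samples the stored arms and then proceeds as follows.
\begin{itemize}
\item If $|L'|<M$, it repeats this step $K-M$ times: evict the oldest stored arm outside $L'$, advance to the next arm outside $L'$, and store and sample that arm.
\item If $|L'|=M$, it evicts the last arm read and reads $K$ positions. It samples the arms outside $L'$ in the free slot and stores the evicted arm again, which arrives last.
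\end{itemize}
The census records only the $M+1$ largest empirical means and their indices. These decide whether $|L|\le M$, and determine $L$ when it is.

\paragraph{Trial.} A \emph{trial} of an arm at level $\theta$ and scale $h$ draws rewards $X_1,X_2,\dots$ and tracks $S_n=\sum_{k\le n}(X_k-\theta)$. It \emph{rejects} as soon as
\[
S_n<-h,\qquad\text{or}\qquad n\text{ is a multiple of }h^2\text{ and }S_n<0.
\]
If there is no rejection in the first $\ell h^2$ pulls, it \emph{accepts}. The empirical mean of an accepted arm is at least $\theta$.

\paragraph{Window.} During a climb, each position read is marked \emph{near} or \emph{far}. The algorithm maintains a window $(b,q]$ of positions, where $q$ is the last position read. The memory holds exactly the arms at the near positions of the window, so far marks need not be recorded. A \emph{reset} empties the memory and sets $b=q$.

\paragraph{Offer.} To \emph{offer} arm $i$ in sweep $j$, run a trial at the current level $\theta$ and scale $h_j$. If it accepts with empirical mean $\hat\mu$, set $a=i$, $v=\hat\mu$ and $\theta=v+1/h_j$. If this is the first acceptance of the sweep, also pull $i$ another $Kh_j^2$ times. These extra pulls, and those in line 12 of Algorithm 2, are called \emph{padding}.

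\begin{algorithm}[ht]
\caption{Sweep $j$}
\begin{algorithmic}[1]
\STATE $v_{\rm old}=v$, \ $\theta=v-w_j/h_{j-1}$, \ $q_{\rm end}=b+K$.
\STATE Offer each stored arm.
\WHILE{$q<q_{\rm end}$}
\STATE Increase $b$ by the least amount, possibly zero, that leaves at most $K-2$ positions and at most $M-1$ near positions in $(b,q]$. Evict accordingly.
\STATE Read the next position, store its arm, mark it near, and offer it.
\IF{$j\ge K$}
\STATE Pull this arm $j^4$ more times. If their mean is below $v_{\rm old}-2/j$, mark it far and evict it.
\ENDIF
\ENDWHILE
\IF{no arm was accepted in this sweep}
\STATE Empty the memory, advance the stream to arm $a$, and store it.
\STATE Pull $a$ exactly $Kh_j^2$ times. Set $v$ to the mean of the first $\ell h_j^2$ of these rewards. Reset the window.
\ENDIF
\end{algorithmic}
\end{algorithm}

The window never has more than $K-1$ positions. Hence a sweep reads at least one position and at most $2K$. It offers each arm exactly once, except for arms marked far in its initial window, which it does not offer. It pads exactly once.

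\subsection{Preliminary arguments for the regret and pass analysis}
The lemmas of this section are proved in Appendix A. We start with the schedule. Let $J=\max\{j\ge1:Kh_{j-1}^2\le T\}$.

\begin{lemma}\label{lem:schedule}
On every run:
\begin{enumerate}
\item[(a)] No sweep after the $J$th begins before pull $T$, and $J\le1+\frac12\log(T/K)$. If $\beta>0$, then $J\le(1+o(1))\frac{\ln T}{\beta\ln\ln T}$.
\item[(b)] Stage $s\ge2$ begins with $t\ge K2^{s-1}$. So at most $1+\log(T/K)$ stages begin before pull $T$.
\item[(c)] At most $\log^*T+41$ hold stages begin before pull $T$.
\end{enumerate}
\end{lemma}

The next lemma says that a trial rarely rejects a good arm, and that a trial which is long on average has a fair chance of accepting. The second property keeps a factor $\ln K$ out of the regret.

\begin{lemma}\label{lem:trial}
Consider a trial at level $\theta$ and scale $h$ of an arm with mean $\mu$.
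\begin{enumerate}
\item[(a)] $(\mu-\theta)_+^2\,\Pb(\text{reject})\le h^{-2}$.
\item[(b)] The expected number of pulls is at most $3h^2(1+K\,\Pb(\text{accept}))$.
\end{enumerate}
\end{lemma}

Let $(a_j,v_j)$ be the value of $(a,v)$ after sweep $j$, with $(a_0,v_0)=(1,0)$.

\begin{lemma}\label{lem:incumbent}
For every $j\ge1$, $\ \E[\Delta_{a_j}^2\mathbf 1\{\text{sweep $j$ is run}\}]\le C/h_j^2$.
\end{lemma}

Call a census \emph{accurate} if $|\hat\mu_i-\mu_i|\le1/(2x)$ for all $i$.

\begin{lemma}\label{lem:census}
\begin{enumerate}
\item[(a)] Given the past, a census is inaccurate with probability at most $e^{-2x}$. If it is accurate, $L$ contains every optimal arm. If moreover $x>2/\Delta$, it contains no other arm.
\item[(b)] A census samples every arm and reads at most $K$ positions. After a hold on $L'$, it reads exactly $K-M$ positions with arms outside $L'$, and it ends aligned with $L'$.
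\end{enumerate}
\end{lemma}

\paragraph{Splitting $R_T$.} Write $R_T=R^{(1)}+R^{(2)}$, where $R^{(1)}$ is the regret incurred in sweeps and $R^{(2)}$ is the regret incurred in censuses and runs of MOSS. Lemmas~\ref{lem:trial} and~\ref{lem:incumbent} control the first part. Lemma~\ref{lem:census} and Theorem~\ref{thm:moss} control the second.

\begin{lemma}\label{lem:r1}
$R^{(1)}\le C\lambda_J\sqrt{KT}$.
\end{lemma}
\begin{lemma}\label{lem:r2}
$R^{(2)}\le C\sqrt{KT}$.
\end{lemma}

\paragraph{Counting passes.} If the optimal arms fit in memory, almost all stages are holds. Otherwise almost all are climbs.

\begin{lemma}\label{lem:few}
If $m\le M$, the expected number of suboptimal positions read before pull $T$ is at most $(K-M)\log^*T+C(K-m)\ln\frac{\ln2K}{\Delta}$.
\end{lemma}
\begin{lemma}\label{lem:many}
If $m>M$ and $\beta>0$, the expected number of optimal positions read before pull $T$ is at most $(m-M+o(1))J$.
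\end{lemma}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. For all $1\le M<K$, $\beta\in[0,1]$ and $T\ge K$, and on every instance, \textsc{Climb-Hold} has regret
\[
R_T\le C\sqrt{KT\,(\ln(eT/K))^{\beta}},
\]
and $P_T\le4+3\log(T/K)$ on every run. Moreover:
\begin{enumerate}
\item[(a)] If $m\le M$, then $\displaystyle \E P_T\le\frac{K-M}{K-m}\log^*T+C\ln\frac{\ln2K}{\Delta}$.
\item[(b)] If $m>M$ and $\beta>0$, then $\displaystyle \E P_T\le\Big(\frac{m-M}{\beta m}+o(1)\Big)\frac{\ln T}{\ln\ln T}$.
\end{enumerate}
The algorithm knows none of $T$, $m$ and $\Delta$.
\end{theorem}
\begin{proof}
For the regret, add Lemmas~\ref{lem:r1} and~\ref{lem:r2} and use $J\le\ln(eT/K)$. A sweep reads at most $2K$ positions, and so do the census and alignment of a stage together. Lemma~\ref{lem:schedule}(a,b) then gives the bound that holds on every run.

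Each of the first $P_T-1$ passes contains $K-m$ suboptimal and $m$ optimal positions. So (a) follows from Lemma~\ref{lem:few}, and (b) from Lemmas~\ref{lem:many} and~\ref{lem:schedule}(a).
\end{proof}

\section{Algorithms with fewer passes}
We now show that the leading terms in Theorem~\ref{thm:main} cannot be reduced. We then show what is possible when the regret bound may depend on the instance.

\subsection{Lower bounds}
An algorithm has \emph{envelope} $f$ if $R_T\le f(T)$ for all $T$ and all $K$-armed instances. An instance is \emph{non-degenerate} if each optimal arm has positive variance. This implies $\mu^*<1$. An envelope limits how long any arm can be ignored.

\begin{lemma}\label{lem:revisit}
Fix an algorithm with envelope $f$ and a non-degenerate instance. For integers $s\ge1$ and $u\ge2s$, let $E_i(s,u)$ be the event that arm $i$ is not pulled in rounds $s+1,\dots,u$. There is a constant $c$, depending only on the instance, such that
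\begin{enumerate}
\item[(a)] $\Pb(E_i(s,u))\le c\,e^{cs}f(u)/u$ for every arm $i$;
\item[(b)] $\Pb(E_i(s,u))^2\le c\sqrt s\,f(u)/u$ for every optimal arm $i$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix a non-degenerate instance and an anytime algorithm that stores at most $M$ arms.
\begin{enumerate}
\item[(a)] Let $m\le M$, and let the algorithm have envelope $AT^\alpha$ for some $A$ and $\alpha<1$. Then
\[
\E P_T\ge\frac{K-M}{K-m}\log^*T-O(1).
\]
\item[(b)] Let $m>M$, and let the algorithm have envelope $A\sqrt{T(\ln eT)^\beta}$. If $\beta=0$, then $\E P_T=\Omega(\ln T)$. If $\beta>0$, then
\[
\E P_T\ge\Big(\frac{m-M}{\beta m}-o(1)\Big)\frac{\ln T}{\ln\ln T}.
\]
\end{enumerate}
The implied constants depend on the instance and the envelope.
\end{theorem}

Both proofs are in Appendix B. There we also show that a term of order $\ln(1/\Delta)$ in Theorem~\ref{thm:main}(a) is necessary when $\beta=0$.

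Apply part (b) with $\beta=1$ to $K$ identical Bernoulli$(1/2)$ arms. It shows that no anytime algorithm has both $O(\log\log T)$ passes and regret $O(\sqrt{T\log T})$ with constants depending only on $K$ and $M$. Thus Theorem 4.5 of \cite{Rathod} cannot hold with the stated constants. The gap in its proof is in Lemma A.2 of that paper, which applies Lemma A.5 there without its gap-dependent condition on the length of a sub-phase.

\subsection{A fixed explore-exploit schedule}
Theorem~\ref{thm:main} keeps the regret bound uniform over instances. If one keeps the pass bound uniform instead, $\log\log T$ can again be replaced by $\log^*T$.

Let $y_1=1$ and $y_{k+1}=2^{y_k}$. In pass $k$, pull each arm $y_k^2$ times, retaining the empirically best arm of this pass so far. Then pull the retained arm $Ky_{k+1}^4$ times.

\begin{theorem}\label{thm:fixed}
This algorithm stores two arms and has $P_T\le\log^*T+1$ on every run. If $m<K$, then
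\[
R_T\le\tfrac43\sqrt{KT}+K^2\sum_{y\ge1}16^ye^{-y^2\Delta^2}.
\]
\end{theorem}
\begin{proof}
If pass $k$ begins before pull $T\ge K$, then $Ky_k^4\le T$. Hence $k-1=\log^*y_k\le\log^*T$, and the pass spends $Ky_k^2\le\sqrt{KT}$ pulls on exploration. These counts grow at least fourfold from pass to pass, so they sum to at most $\frac43\sqrt{KT}$.

By Hoeffding's inequality, pass $k$ retains a suboptimal arm with probability at most $Ke^{-y_k^2\Delta^2}$. That arm is pulled $K16^{y_k}$ times. Summing over $k$ gives the second term.
\end{proof}

\section{Conclusion}
For anytime algorithms, the number of passes depends on whether the optimal arms fit in memory. If they do, minimax regret costs $\frac{K-M}{K-m}\log^*T+O(1)$ passes, and accepting any larger exponent $\alpha<1$ saves only an additive constant. If they do not, regret $O(\sqrt{T\log T})$ costs $(1-\frac Mm+o(1))\frac{\ln T}{\ln\ln T}$ passes, and minimax regret costs $\Theta(\ln T)$. We have not optimized the absolute constants. We leave open whether the additive $\ln\ln 2K$ is needed, and what the leading constants become when the order changes between passes.

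\appendix
\section{Proofs for Section 4}
We draw all rewards in advance. For each sweep, every arm has three independent reward sequences, or \emph{tapes}: one for its trial, one for marking and one for padding. Censuses and holds use further independent tapes.

For $j\ge1$, consider the $2K$ trial and padding tapes of sweep $j$. Let $W_j$ be the largest absolute difference between the mean of the first $\ell h_j^2$ entries of such a tape and its expectation. Put $W_0=\mu_1$. Every other random variable attached to a sweep is set to zero if the sweep is never run, and every event about a sweep includes that it is run. By construction,
\begin{equation}\label{eq:v}
|v_j-\mu_{a_j}|\le W_j\quad\text{for $j=0$ and after every sweep $j$.}
\end{equation}

Hoeffding's inequality gives $\Pb(h_jW_j>u)\le4Ke^{-2\ell u^2}$ for $j\ge1$. For $u\ge1$ we have $2\ell u^2\ge\ln K+2(u^2-1)$. Therefore
\begin{equation}\label{eq:tail}
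\Pb(h_jW_j>u)\le30e^{-2u^2}\qquad(u\ge0,\ j\ge0),
\end{equation}
the cases $u<1$ and $j=0$ being trivial. Integration gives $\E(h_jW_j-w)_+^2\le15e^{-2w^2}$ for $w\ge0$. Since $e^{-w_j^2}=1/r_j$, we obtain
\begin{equation}\label{eq:W}
\|W_j\|\le4/h_j,\qquad\|(W_{j-1}-w_j/h_{j-1})_+\|\le4/h_j.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
(a) Sweep $j$ makes $Kh_j^2\ge K4^j$ padding pulls, which gives the first two claims. If $\beta>0$, then $\ln r_j\sim\frac\beta2\ln j$, so $\ln h_j\sim\frac\beta2j\ln j$. The last claim follows from $2\ln h_{J-1}\le\ln T$.

(b) The first stage is a climb. After $k\ge1$ climbs we have $t\ge K4^k$. A hold has $x\ge2$, so it multiplies $t$ by at least $4$, and after $k$ holds we also have $t\ge K4^k$. At least half of the first $s-1$ stages are of one type.

(c) A hold with parameter $x$ has $t\ge K$, so every later stage has parameter $x'\ge\lfloor2^{x/8}\rfloor$. The 41st hold has $t\ge4^{40}K$, hence $x\ge2^{10}$. From then on $y=x/16$ is at least $64$, and its value at the next hold is at least $(4^y-1)/16\ge2^y$. So hold number $41+k$ has $\log^*y\ge k$. If it begins before pull $T$, then $y\le T$ and $k\le\log^*T$.
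\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
(a) Let $\gamma=\mu-\theta$. The claim is trivial unless $\gamma h\ge1$. By Hoeffding's lemma, $\exp(-4\gamma S_n+2\gamma^2n)$ is a nonnegative supermartingale starting at $1$. At a rejection it is at least $\min\{e^{4\gamma h},e^{2\gamma^2h^2}\}\ge e^{2\gamma h}$. The maximal inequality gives $\Pb(\text{reject})\le e^{-2\gamma h}\le(\gamma h)^{-2}$.

(b) Let $p_k$ be the probability that an infinite tape triggers no rejection in its first $kh^2$ entries. The trial accepts with probability $p_\ell$, and its expected length is at most $h^2\sum_{k=0}^{\ell-1}p_k$.

A tape that survives $k$ blocks has $S_{kh^2}\ge0$. It therefore survives $k'$ more blocks whenever its remaining entries would survive $k'$ blocks on their own. So $p_{k+k'}\ge p_kp_{k'}$. As $p_k$ is non-increasing,
\[
p_\ell\ge p_k^{\lceil\ell/k\rceil}\ge p_k^{2\ell/k}\qquad(1\le k\le\ell).
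\]
If $p_\ell\le e^{-\ell}$, then $p_k\le e^{-k/2}$ and the sum is at most $3$. Otherwise the sum is at most $\ell\le\ell e^\ell p_\ell\le e^{2\ell-1}p_\ell\le3Kp_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incumbent}]
Fix an optimal arm $i^*$. Let $B_j$ be the event that sweep $j$ does not offer it.

\textbf{Step 1: $B_j$ is unlikely.} By \eqref{eq:v}, $v_{k-1}\le\mu^*+W_{k-1}$. So $i^*$ is marked far in sweep $k$ only if its marking mean is below $\mu^*-1/k$ or $W_{k-1}>1/k$. By Hoeffding's inequality and \eqref{eq:tail},
\begin{equation}\label{eq:far}
\Pb(i^*\text{ is marked far in sweep }k)\le e^{-2k^2}+30e^{-2\cdot4^{k-1}/k^2}\le Ce^{-2k^2}.
\end{equation}
On $B_j$, the initial window of sweep $j$ contains a far mark on $i^*$, made in some sweep $k$ with $K\le k<j$. Every sweep reads a position and the window has fewer than $K$ positions, so $k>j-K$. These two bounds give $k\ge j/2$. Since $h_j\le(2j)^j$,
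\begin{equation}\label{eq:B}
\Pb(B_j)\le Cje^{-j^2/2}\le C/h_j^2.
\end{equation}

\textbf{Step 2: the gap outside $B_j$.} Let $Z_j=(\mu^*-\theta)_+$ if sweep $j$ rejects $i^*$ at level $\theta$, and $Z_j=0$ otherwise. The level is determined before the trial tape of $i^*$ is used, so Lemma~\ref{lem:trial}(a) gives $\|Z_j\|\le1/h_j$.

Within a sweep the level only rises, and successive accepted means increase. Outside $B_j$ there are three cases.
\begin{itemize}
\item Arm $i^*$ is accepted. Then $v_j\ge\mu^*-W_j$.
\item Arm $i^*$ is rejected and some arm is accepted. Then the final level $v_j+1/h_j$ is at least $\mu^*-Z_j$.
\item No arm is accepted. Then $a_j=a_{j-1}$ and
\begin{equation}\label{eq:none}
\mu^*-Z_j\le v_{j-1}-w_j/h_{j-1}\le\mu_{a_j}+W_{j-1}-w_j/h_{j-1}.
\end{equation}
\end{itemize}
Together with \eqref{eq:v}, these give
\[
\Delta_{a_j}\le\mathbf 1_{B_j}+Z_j+1/h_j+2W_j+(W_{j-1}-w_j/h_{j-1})_+.
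\]
Each term has norm at most $C/h_j$, by \eqref{eq:W} and \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:census}]
(a) Hoeffding's inequality bounds the failure probability by $2Ke^{-3x}\le e^{-2x}$. In an accurate census, $\max_k\hat\mu_k$ is within $1/(2x)$ of $\mu^*$. So every optimal arm is in $L$, and every arm in $L$ has gap at most $2/x$.

(b) The claims are immediate after a climb and when $|L'|=M$. Let $|L'|<M$, and arrange the $K-|L'|$ arms outside $L'$ in their cyclic order. By alignment, the stored ones are the $M-|L'|$ most recently read. The next $K-M$ are therefore exactly the absent arms. The census reads each of them once, within $K$ positions, and evicting the oldest arm preserves alignment.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:r1}]
Fix a sweep $j$ and write $h=h_j$. Define
\[
G=\Delta_{a_{j-1}}+W_{j-1}+w_j/h_{j-1}.
\]
By \eqref{eq:v}, every level used in the sweep is at least $\mu^*-G$. Lemma~\ref{lem:incumbent} (or $\Delta_{a_0}\le1$) and \eqref{eq:W} give $\|G\|\le Cw_jr_j/h$. Let $D$ be the number of trial and padding pulls in the complete sweep.

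\textbf{Step 1: regret in terms of $D$.} Whether round $t$ belongs to a trial of sweep $j$ is known before its reward $X_t$ is drawn. In expectation we may therefore replace its gap by
\[
\mu^*-X_t=(\mu^*-\theta)+(\theta-X_t).
\]
The first term is at most $G$. Over any initial segment of a trial, the second terms sum to $-S_n\le h+2$, because $\theta\le2$. There are at most $K$ trials.

The padded arm is either $a_{j-1}$ or an accepted arm, so its gap is at most $G+W_j$. We have $Kh^2\,\E W_j\le4Kh$, and marking takes at most $Kj^4\le CKh$ pulls. The regret of the sweep up to round $T$ is thus at most
\begin{equation}\label{eq:sweep}
\E[G\min\{T,D\}]+CKh.
\end{equation}

\textbf{Step 2: the length $D$.} Let $\mathcal F$ be generated by all tapes except those of sweeps $j,j+1,\dots$. It determines $G$ and the state at the start of the sweep, and it is independent of $W_j$.

Let $N\le K$ be the number of acceptances. The $k$th acceptance occurs at a level of at least $\mu^*-G+(k-1)/h$. That level is at most the accepted mean, which is at most $\mu^*+W_j$. So $N\le1+h(G+W_j)$. Applying Lemma~\ref{lem:trial}(b) to each trial conditionally on its past,
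\[
\E[D\mid\mathcal F]\le4Kh^2(1+\E[N\mid\mathcal F])\le CKh^2\min\{K,\,1+hG\}.
\]

If $r_j=2$, then $\|G\|\le C/h$. Hence $\E[GD]\le CKh^2\,\E[G+hG^2]\le CKh$.

If $r_j>2$, then $w_j\le\ln(ej)$ and so $Kr_jw_j\le\lambda_j$. Hence $\E G\le C\lambda_j/(Kh)$ and $\E[GD]\le CK^2h^2\,\E G\le C\lambda_jKh$.

In both cases \eqref{eq:sweep} is at most
\[
C\lambda_j\min\{T/h_j,\,Kh_j\}+CKh_j.
\]

\textbf{Step 3: summation.} The $h_j$ at least double and $Kh_{J-1}\le\sqrt{KT}$. So the sweeps $j<J$ contribute at most $C\lambda_J\sqrt{KT}$ in total. For $j=J$, the minimum is at most $\sqrt{KT}$, and $Kh_J\le2\lambda_JKh_{J-1}\le2\lambda_J\sqrt{KT}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:r2}]
Consider a stage that begins before pull $T$. Its census takes at most $6K(T/K)^{3/8}$ pulls. Split the regret of its hold into the loss from $L$ containing no optimal arm and the regret of MOSS against the best arm in $L$. By Lemma~\ref{lem:census}(a), the first part has conditional expectation at most
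\[
t2^xe^{-2x}\le K(x+1)^82^xe^{-2x}\le CK.
\]
By Lemma~\ref{lem:schedule}(b), the censuses and these losses total at most $CK(T/K)^{3/8}(1+\log(T/K))\le C\sqrt{KT}$.

Let $n_k$ be the number of MOSS pulls of the $k$th hold up to round $T$. It is determined when that run of MOSS starts, so the remaining regret is at most $170\,\E\sum_k\sqrt{Mn_k}$. Each $n_k$ is at most $T$ and at most the end time of its hold. These end times grow at least fourfold, and at most one hold with $n_k>0$ ends after round $T$. Hence $\sum_k\sqrt{n_k}\le3\sqrt T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let $x_0=\lceil3\ln(2K)/\Delta\rceil$. Call a stage \emph{early} if $t<Kx_0^8$ and \emph{late} otherwise. A \emph{scan} is a stretch of at most $K$ consecutive reads, so it contains at most $K-m$ suboptimal positions. A sweep takes at most two scans, as do a census and alignment together.

\textbf{Early stages.} There are at most $1+8\log x_0$ of them. The last one starts with $j\le4\log x_0$ completed sweeps, so they contain at most $1+8\log x_0$ sweeps. They take at most $C\log x_0$ scans.

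\textbf{Late stages.} Every late stage takes a census. If the census is accurate, the stage is a hold on the set of optimal arms, by Lemma~\ref{lem:census}(a). If it also follows an accurate late stage, then by Lemma~\ref{lem:census}(b) it reads $K-M$ suboptimal positions and needs no alignment. By Lemma~\ref{lem:schedule}(c), such stages contribute at most $(K-M)(\log^*T+41)$.

Any other accurate late stage takes at most two scans. It is either the first late stage or the successor of an inaccurate one. An inaccurate late stage starts with $j\le4\log(x+1)\le4x$, so it takes at most $8x+4$ scans. We charge it two more for its successor.

Stage $s\ge2$ has $x\ge\lfloor2^{(s-1)/8}\rfloor$, and its expected charge given the past is at most $(8x+6)e^{-2x}\le Ce^{-x}$. The sum over $s$ is bounded by an absolute constant. Finally, $1+\log x_0\le C\ln\frac{\ln2K}{\Delta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
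Since $m>M$, an accurate census leads to a climb. By Lemmas~\ref{lem:census}(a) and~\ref{lem:schedule}(b), the expected number of holds is at most $C$. At most $1+\log J$ climbs begin before pull $T$. Censuses and alignments therefore read $o(J)$ positions in expectation.

Call a sweep \emph{bad} if it is the first of its climb, accepts no arm, marks an optimal arm far, or leaves a suboptimal arm it has read marked near.

\textbf{Step 1: the expected number of bad sweeps among the first $J$ is $o(J)$.} At most $1+\log J$ of them begin a climb. It suffices to show that each other cause has probability tending to zero as $j\to\infty$.

If no arm is accepted and $B_j$ fails, \eqref{eq:none} gives $h_{j-1}(Z_j+W_{j-1})\ge w_j$. So no arm is accepted with probability at most $\Pb(B_j)+C/w_j^2$. This tends to zero, because $w_j\to\infty$ when $\beta>0$.

Far marks on optimal arms are covered by \eqref{eq:far}. For $j>\max\{K,4/\Delta\}$, a suboptimal arm $i$ stays near only if its marking mean exceeds $\mu_i+1/j$ or $\mu^*-v_{j-1}>\Delta/4$. The first event has probability at most $e^{-2j^2}$. The second has vanishing probability by \eqref{eq:v}, \eqref{eq:W} and Lemma~\ref{lem:incumbent}.

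\textbf{Step 2: the other sweeps.} Suppose $j>K+1$ and none of the sweeps $j-K-1,\dots,j$ is bad. No reset occurs during them, and the positions they leave near are exactly the optimal ones. The sweeps $j-K-1,\dots,j-2$ read at least $K$ positions.

Let $q$ be the last position read in sweep $j-2$, or the last one read in sweep $j-1$. The $K-1$ positions before $q$ contain at least $m-1\ge M$ optimal ones. By line 4 of Algorithm 2, the value of $b$ when $q$ is read is the largest of three numbers: the position of the last reset, $q-K+1$, and the $M$th last near position before $q$. Here the third is the largest. So $b$ is the $M$th last optimal position before $q$.

Apply this first at the end of sweep $j-2$. Sweep $j-1$ ends at $b+K$, which is therefore an optimal position. Apply it again at the end of sweep $j-1$. The window $(b,q]$ then contains exactly $M$ optimal positions, namely $q$ and $M-1$ earlier ones. Sweep $j$ reads $(q,b+K]$, which contains exactly $m-M$ optimal positions.

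Each bad sweep excludes at most $K+2$ values of $j$ from Step 2, and any sweep reads at most $2m$ optimal positions. The lemma follows from Step 1.
\end{proof}

\section{Proofs for Section 5}
\begin{proof}[Proof of Lemma~\ref{lem:revisit}]
Here we give each arm a single tape. The event $E=E_i(s,u)$ is determined by the algorithm's random seed, the tapes of the other arms, and the first $s$ entries of the tape of arm $i$.

Replace $\nu_i$ by a distribution $\nu_i'$ on $[0,1]$ with mean at least $\mu^*+\varepsilon$, and let $\Pb'$ be the resulting law. On $E$, each of at least $u/2$ rounds has gap at least $\varepsilon$. The envelope gives
\begin{equation}\label{eq:alt}
\Pb'(E)\le\frac{2f(u)}{\varepsilon u}.
\end{equation}

(a) Let $p=(1-\mu^*)/2>0$ and $\nu_i'=p\nu_i+(1-p)\delta_1$, where $\delta_1$ is the point mass at $1$. Its mean is at least $1-p=\mu^*+p$. Since $\nu_i'\ge p\nu_i$ as measures, $\Pb'(E)\ge p^s\Pb(E)$. By \eqref{eq:alt}, $\Pb(E)\le2p^{-s-1}f(u)/u$.

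(b) Let $\sigma^2>0$ be the variance of $\nu_i$, and let $\eta=1/(2\sqrt s)$. Define $\nu_i'(dy)=(1+z(y))\nu_i(dy)$ with $z(y)=\eta(y-\mu^*)$. This is a probability distribution with mean $\mu^*+\eta\sigma^2$. Since $|z|\le1/2$, we have $1/(1+z)\le1-z+2z^2$. Hence
\[
\int\Big(\frac{d\nu_i}{d\nu_i'}\Big)^2d\nu_i'=\int\frac{d\nu_i}{1+z}\le1+\frac1{2s}.
\]
The Cauchy--Schwarz inequality gives $\Pb(E)^2\le(1+\frac1{2s})^s\,\Pb'(E)\le2\Pb'(E)$. By \eqref{eq:alt}, this is at most $8\sqrt s\,f(u)/(\sigma^2u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Choose integers $\kappa\ge2$ and $d\ge1$ with $\kappa(1-\alpha)\ge5/2$ and $2^{d(1-\alpha)}\ge2e^c$. Define
\[
t_1=2,\qquad s_{k,l}=t_k^{\kappa^l}\quad(0\le l\le K),\qquad t_{k+1}=2^{d\,s_{k,K}}.
\]
Let $H_k$ be the event that every optimal arm is pulled in each of the $K$ intervals $(s_{k,l},s_{k,l+1}]$, and that every arm is pulled in $(s_{k,K},t_{k+1}]$.

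By Lemma~\ref{lem:revisit}, $\Pb(E_i(s,s^\kappa))\le\sqrt{cA}/s$ for optimal $i$ and $s\ge2$, and $\Pb(E_i(s,2^{ds}))\le cA2^{-s}$ for all $i$. Hence $\Pb(H_k^c)=O(1/t_k)$, which is summable.

On $H_k$, at least $K-M$ suboptimal positions are read between pulls $t_k$ and $t_{k+1}$. There are two cases.
\begin{itemize}
\item For some $l<K$, all optimal arms are stored at pull $s_{k,l}$. Then at least $K-M$ suboptimal arms are absent at that time. Each is pulled by round $t_{k+1}$, so each is read.
\item For every $l<K$, some optimal arm is absent at pull $s_{k,l}$. Then each of the $K$ intervals contains a read. So at least $K$ consecutive positions are read, and $K-m\ge K-M$ of these are suboptimal.
\end{itemize}

Let $n$ be the number of $k$ with $t_{k+1}\le T$. A pass contains $K-m$ suboptimal positions, so $\E P_T\ge\frac{K-M}{K-m}(n-O(1))$.

It remains to bound $n$. Put $F=2d\kappa^K\ge4$ and $z_k=Fs_{k,K}\ge F$. Then $z_{k+1}=F2^{z_k/2}\le2^{z_k}$. Therefore $\log^*t_k\le\log^*z_k\le k+O(1)$. Since $T<t_{n+2}$, we get $n\ge\log^*T-O(1)$.
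\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $t_1=3$ and $t_{k+1}=\rho_kt_k$, with integers $\rho_k\ge2$ chosen below. Let $H_k$ now be the event that every optimal arm is pulled in $(t_k,t_{k+1}]$. At least $m-M$ optimal arms are absent at pull $t_k$, and on $H_k$ they are all read before pull $t_{k+1}$. A pass contains $m$ optimal positions, so
\begin{equation}\label{eq:count}
\E P_T\ge\frac{m-M}{m}\sum_{k:\,t_{k+1}\le T}\Pb(H_k).
\end{equation}
By Lemma~\ref{lem:revisit}(b),
\[
\Pb(H_k^c)\le m\sqrt{cA}\,\Big(\frac{(\ln et_{k+1})^\beta}{\rho_k}\Big)^{1/4}.
\]

If $\beta=0$, take $\rho_k$ to be a constant large enough that $\Pb(H_k)\ge3/4$. The sum in \eqref{eq:count} then has $\Omega(\ln T)$ terms.

If $\beta>0$, fix $\beta'>\beta$ and take $\rho_k=1+\lceil(\ln t_k)^{\beta'}\rceil$. Then $\Pb(H_k)\to1$. Whenever $t_k\le T$ we have $\ln\rho_k\le(\beta'+o(1))\ln\ln T$, so the sum has at least $(1-o(1))\frac{\ln T}{\beta'\ln\ln T}$ terms. Letting $\beta'$ decrease to $\beta$ finishes the proof.
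\end{proof}

\paragraph{The term $\ln(1/\Delta)$.} Fix $K$, $M$ and an envelope $A\sqrt T$. Take the times $t_k$ from the case $\beta=0$ above, for $K$ Bernoulli$(1/2)$ arms. Now raise one mean to $1/2+\Delta$ and let $T=\lfloor1/(32\Delta^2)\rfloor$. The divergence between the laws of the first $T$ rounds is at most $4T\Delta^2$, so by Pinsker's inequality their total variation distance is at most $1/4$.

In the new instance, all $K$ arms are therefore pulled in each interval $(t_k,t_{k+1}]\subseteq[1,T]$ with probability at least $1/2$. This event forces $K-M$ reads. Hence $\E P_T=\Omega(\ln(1/\Delta))$ as $\Delta\to0$, although $m=1$ and $\log^*T=o(\ln(1/\Delta))$.

\begin{thebibliography}{99}
\bibitem{AKP} A. Agarwal, S. Khanna and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT, 2022.
\bibitem{AW} S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC, 2020.
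\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{Cover} T. M. Cover. A note on the two-armed bandit problem with finite memory. Information and Control, 1968.
\bibitem{Dong} K. Dong, Y. Li, Q. Zhang and Y. Zhou. Multinomial logit bandit with low switching cost. ICML, 2020.
\bibitem{HYZ} Y. He, Z. Ye and C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752, 2024.
\bibitem{Huang} R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
\bibitem{JinStream} T. Jin, K. Huang, J. Tang and X. Xiao. Optimal streaming algorithms for multi-armed bandits. ICML, 2021.
\bibitem{JinBatch} T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao and Q. Gu. Almost optimal anytime algorithm for batched multi-armed bandits. ICML, 2021.
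\bibitem{KO} C. Kalkanli and A. \"Ozg\"ur. Batched Thompson sampling. arXiv:2110.00202, 2021.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
\bibitem{Li} S. Li, L. Zhang, J. Wang and X.-Y. Li. Tight memory-regret lower bounds for streaming bandits. arXiv:2306.07903, 2023.
\bibitem{Liau} D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. AISTATS, 2018.
\bibitem{Maiti} A. Maiti, V. Patil and A. Khan. Multi-armed bandits with bounded arm-memory: near-optimal guarantees for best-arm identification and regret minimization. NeurIPS, 2021.
\bibitem{Rathod} S. Rathod. On reducing the order of arm-passes bandit streaming algorithms under memory bottleneck. arXiv:2112.06130, 2021.
\bibitem{CK} A. Roy Chaudhuri and S. Kalyanakrishnan. Regret minimisation in multi-armed bandits using bounded arm memory. AAAI, 2020.
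\bibitem{Wald} A. Wald. Sequential tests of statistical hypotheses. Annals of Mathematical Statistics, 1945.
\bibitem{Wang} C. Wang. Tight regret bounds for single-pass streaming multi-armed bandits. ICML, 2023.
\bibitem{YZZ} Z. Ye, C. Zhang and J. Zhao. Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits. arXiv:2503.02428, 2025.
\end{thebibliography}

\end{document}
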